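# Tiered Dictatorships: A Structure Theorem for Combining Uncalibrated Rankers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosting methods such as AdaRank judge a weak ranker by the order it gives to each list. They then combine weak rankers through their scores, one document at a time. We determine what such a combination can achieve in the worst case when scores are not calibrated across queries.

Our main theorem classifies the randomized aggregation rules that are defined for all list lengths, treat documents symmetrically, and satisfy independence of irrelevant alternatives. Each such rule deals the documents into random tiers and sorts each tier by a single weak ranker or its reverse. We then construct one distribution of monotone per-query rescalings under which every scoring function is close to such a rule.

Three consequences follow. For independent weak rankers under these rescalings, $k$ scoring functions retain essentially no more information, in relative entropy, than the $k$ most informative weak rankers. For every performance measure and every weak learning guarantee between random and perfect, there are data on which no scoring function improves on the guarantee by more than an arbitrarily small amount. For top-one accuracy with one relevant document and weak accuracy at least one half, the best guarantee for fusing the rankings of $k$ scoring functions is exactly that of a majority of $k$ independent votes.

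**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

**General Terms:** Theory

**Keywords:** Learning to rank, Boosting, Score fusion, Arrow's theorem

## 1. INTRODUCTION

Most ranking models in document retrieval compute a score from each document's feature vector and then sort. The features are often rankers themselves, such as BM25 or PageRank, and learning is expected to combine them into something better than any one of them.

Xu and Li [23] cast this expectation as boosting. Their algorithm, AdaRank, accepts any query-level performance measure with values in $[-1,1]$. It re-weights the queries, selects the feature with the best weighted performance, and adds that feature to a linear model. Their training bound has the form of AdaBoost's, apart from correction terms $\delta$ that record the failure of the measure to be additive in the scores. These terms are not bounded in their analysis.

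The corrections reflect a mismatch. A weak ranker is evaluated by its order within each query, but it is used through its numerical values, whose meaning may change from query to query. One might hope to remove the mismatch with better weights, with trees or neural networks, or with a few such models followed by rank fusion. This raises a general question. *What can functions of individual feature vectors guarantee, if only the within-query orders of the features can be trusted?*

We answer it as follows.

1. We classify all symmetric randomized aggregation rules, defined for all list lengths, that satisfy independence of irrelevant alternatives (Theorem 1). No unanimity axiom is assumed. In every such rule, each document consults one weak ranker per output ranking, and that ranker is chosen without looking at the input.
2. For a fixed list length and fixed numbers of features and scoring functions, one distribution of per-query rescalings forces all scoring functions to be close to rules of this form (Theorem 2).
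3. For independent weak rankers, combining features into $k$ scores retains, in the worst case over rescalings, exactly as much information as selecting the best $k$ features (Theorem 3).
4. For every performance measure, we bound what boosting can guarantee when the final model fuses the rankings of $k$ scoring functions (Theorem 4). For $k=1$ no gain can be guaranteed. For top-one accuracy with one relevant document and weak accuracy at least $1/2$, we find the exact guarantee for every $k$ (Theorem 5).

The results place no limit on computation, on the amount of training data, or on the form of the scoring functions. They are worst-case statements, and our proof gives no explicit bound on the range of the feature values it uses.

Section 2 reviews related work. Section 3 presents the structure theory, Section 4 applies it to boosting, and Section 5 concludes. The proofs are in the appendix.

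## 2. RELATED WORK

### 2.1 Information Retrieval

Retrieval systems have long been combined through their scores [9]. Per-query normalization is known to matter in practice [18], and reciprocal rank fusion discards the scores altogether [6]. Singh et al. [21] show that scoring can miss optimal trade-offs between utility and fairness. The limits studied here concern ordinary relevance measures.

### 2.2 Machine Learning

AdaBoost [12] turns any fixed advantage over random classification into arbitrarily high training accuracy. Freund's boost-by-majority algorithm [10] achieves a binomial tail with $k$ weak hypotheses. Bressan et al. [4] determine boosting thresholds for general cost-sensitive losses. Their aggregator sees the complete prediction of each weak hypothesis, which in ranking would be a whole permutation.

RankBoost [11] does output a scoring function. Its guarantee for real-valued weak rankers uses weighted differences of scores, and so depends on more than within-query orders. Cohen et al. [5] and Ailon and Mohri [1] learn pairwise preferences and convert them into an order separately for each list.

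### 2.3 Social Choice and Random Orders

Arrow [2] showed that independence and unanimity force a deterministic rule to be a dictatorship. Sen [20] gave a version for utilities that are not comparable across voters, and Wilson [22] removed unanimity. For randomized rules satisfying unanimity, results of random dictatorship type are due to Barberá and Sonnenschein [3], McLennan [17], and Pattanaik and Peleg [19]. A learned scoring function need not respect unanimity, so we need a randomized counterpart of Wilson's theorem. Ours assumes symmetry and arbitrarily many alternatives.

The closest earlier result is that of Jacka and Warren [14], who classified the random orders of the integers that are invariant under increasing maps. This is Theorem 1 for one feature and one output. Jahel and Tsankov [15] proved that a wide class of homogeneous structures have either a definable order or a unique invariant random order. Our setting falls under the first alternative, where that dichotomy does not describe the invariant orders. We take from these papers the idea of studying a random order through limiting frequencies. The exchangeability step in our proof is an instance of the de Finetti theorem of [15], and we prove it directly.

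Fishburn and Graham [8] showed that every order on a large grid is lexicographic, up to reflections, on some subgrid. The subgrid depends on the order, so this alone does not bound mean performance on a fixed data set. For that purpose we use the indistinguishable sequences of Gravin, Sun, and Tang [13].

## 3. OUR THEORY: TIERED DICTATORSHIPS

### 3.1 General Framework

A query has $n$ documents with feature vectors $x_1,\dots,x_n\in\mathbb R^T$. As in AdaRank, the $T$ features are the weak rankers. We assume that no feature ties two documents of the same query.

A ranking is a permutation $\pi$, where $\pi(j)$ is the position of document $j$. Sorting by feature $t$ in descending order gives a ranking $\pi_t$. We call $\boldsymbol\pi=(\pi_1,\dots,\pi_T)$ the *profile* of the query.

A *scoring function* is any map $f:\mathbb R^T\to\mathbb R$. It ranks documents by descending score, with ties broken uniformly at random. It receives no other information about the query or the list.

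A *calibration* consists of numbers $z_t(1)<\dots<z_t(n)$ for each feature $t$. A profile and a calibration determine the feature values
$$x_j^t=z_t(n+1-\pi_t(j)).\tag{1}$$
Changing the calibration does not change any weak ranker's performance under any measure. A random calibration $Z$ is drawn for each query, independently of the profile. For scoring functions $\mathbf f=(f_1,\dots,f_k)$, let $K_{\mathbf f,Z}(\cdot\mid\boldsymbol\pi)$ be the joint law of the $k$ rankings they produce.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $n$, $T$, $k$ | Numbers of documents, features, and output rankings |
| $\boldsymbol\pi$ | Profile of the $T$ weak rankings |
| $Z$ | Random calibration |
| $K(\cdot\mid\boldsymbol\pi)$ | Joint law of the $k$ output rankings |
| $\mathrm{unif}$ | Uniform law on rankings |
| $D$ | Relative entropy |

An *ordinal rule* with $k$ outputs assigns a law $K(\cdot\mid\boldsymbol\pi)$ on $k$-tuples of rankings to every profile of every length, subject to two conditions.

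- **Neutrality.** Renaming the documents in the profile renames them in the output law.
- **Independence of irrelevant alternatives.** For every subset of the documents, the joint law of the outputs restricted to that subset is the law assigned to the restricted profile.

### 3.2 Tier Rules

A *ticket* is a triple $(u,t,e)$ consisting of a level $u\in\mathbb R$, a feature $t$, and a sign $e\in\{-1,+1\}$. A *ticket sequence* is an infinite exchangeable sequence whose terms are $k$-tuples of tickets, one ticket for each output. We require that, almost surely, any two tickets for the same output that have the same level are identical.

Each ticket sequence defines a *tier rule*, or tiered dictatorship, as in Figure 1.

> **Input:** a profile on $n$ documents.
>
> Draw the ticket sequence independently of the profile. Give its $j$th term to document $j$.
>
> **For** $l=1,\dots,k$:
> - Group the documents into tiers by the level of their $l$th ticket. Place higher tiers first.
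> - Sort a tier with ticket $(u,t,e)$ by $\pi_t$ if $e=+1$, and by the reverse of $\pi_t$ if $e=-1$.
>
> **Output:** the $k$ rankings.

**Figure 1: A tier rule.**

If all documents share one ticket, the output follows a single weak ranker or its reverse. If all levels differ, the output is uniformly random.

### 3.3 Theoretical Analysis

**Theorem 1.** *For all $T,k\ge1$, the ordinal rules are exactly the tier rules.*

A scoring function sees numerical values, so it need not act as an ordinal rule. The next theorem shows that a single random calibration takes this freedom away from all scoring functions at once.

**Theorem 2.** *For all $n,T,k$ and $\varepsilon>0$, there is a finitely supported, integer-valued random calibration $Z$ with the following property. For every $\mathbf f=(f_1,\dots,f_k)$, there is a tier rule $K$ such that*
$$d_{\mathrm{TV}}\big(K_{\mathbf f,Z}(\cdot\mid\boldsymbol\pi),\,K(\cdot\mid\boldsymbol\pi)\big)\le\varepsilon$$
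*for every profile $\boldsymbol\pi$ on $n$ documents.*

*Conversely, for every finitely supported $Z$, each tier rule on $n$ documents is a mixture of rules $K_{\mathbf f,Z}$.*

Tier rules therefore describe exactly what scoring functions can do against the worst calibration. This holds for any joint law of the weak rankings, even if the designer of $\mathbf f$ knows both that law and the law of $Z$.

Now fix $n$ and suppose that the weak rankings are independent, with $\pi_t\sim\mu_t$. The information in weak ranker $t$ is $I_t=D(\mu_t\|\mathrm{unif})$. Number the features so that $I_1\ge\dots\ge I_T$.

Let $P=\mu_1\otimes\dots\otimes\mu_T$ and $Q=\mathrm{unif}^{\otimes T}$. Write $KP$ and $KQ$ for the output laws of $K$ under these two laws of the profile. The information retained by $K$ is
$$J(K)=D(KP\,\|\,KQ).$$
It measures how well the outputs distinguish the actual weak rankers from pure noise.

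**Theorem 3.** *Let the weak rankings be independent, and let $k\le T$. Every tier rule satisfies*
$$J(K)\le I_1+\dots+I_k.$$
*For every $\varepsilon>0$, there is a random calibration, depending only on $n,T,k,\varepsilon$, under which any $k$ scoring functions satisfy*
$$J(K_{\mathbf f,Z})\le I_1+\dots+I_k+\varepsilon.$$

Selecting the first $k$ features retains exactly $I_1+\dots+I_k$ under every calibration, so the bound is sharp.

### 3.4 Consequences

For $k=1$, Theorem 1 recovers the familiar dictatorship statements in our setting. Suppose that two documents receive different levels with positive probability. By exchangeability, each then precedes the other with positive probability, whatever the profile. A rule that respects unanimity must therefore have one tier and positive sign, which makes it a random dictatorship. For the same reason, a deterministic rule follows one fixed feature or its reverse.

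The tiers cannot be omitted from the theorem. Suppose that every feature puts the only relevant document second in a long list. No feature or reversed feature puts it first, and a uniformly random ranking does so with probability $1/n$. Two tiers assigned by fair coins, each sorted by the first feature, put it first with probability $1/4$.

### 3.5 Differences from AdaBoost

In classification, the value $h_t(x)$ is itself the vote of weak hypothesis $t$. One function of these values can count all $T$ votes.

In ranking, a vote is a comparison between two documents, and a scoring function sees only one of them. Theorems 1 and 2 show that under the worst calibration, the comparison of two final scores behaves as if it read at most one vote. Adding features to the scoring function does not change this.

### 3.6 Construction of the Calibration

The calibration is chosen so that feature values reveal almost nothing about positions in the list. The following lemma is essentially due to Gravin, Sun, and Tang [13]. We include a proof in the appendix.

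**Lemma 1.** *For every $M$, there is a finitely supported random sequence of positive integers $Z(1)<\dots<Z(M)$ such that the subsequences on any two index sets of equal size have laws within $1/M$ in total variation.*

For Theorem 2, we take $M$ large and give each feature the first $n$ terms of an independent copy of this sequence.

## 4. RESULTS FOR BOOSTING

### 4.1 Setting

A *data set* is a finite collection of labeled queries with probability weights. It is *$\theta$-weak* for a performance measure if, under every re-weighting of the queries, some feature has mean performance at least $\theta$. On such data, AdaRank finds a weak ranker of performance at least $\theta$ in every round.

A *$k$-score model* consists of $k$ scoring functions and a fusion rule. The fusion rule sees only the $k$ resulting rankings and returns a final ranking. It may be randomized, and it must be neutral. Each scoring function may use all the features. The output of AdaRank is a 1-score model, as is any tree ensemble or neural network applied to individual feature vectors.

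### 4.2 Result for General Measures

Fix a list length $n$, a label vector $\mathbf y$, and a measure $E(\pi)=E(\pi,\mathbf y)\in[-1,1]$ that is not constant in $\pi$. Examples include average precision, NDCG, and reciprocal rank. Let $E_0$ be its mean under a uniformly random ranking, and let $E_*$ be its maximum. For $\theta\in[E_0,E_*]$, define
$$\Lambda(\theta)=\min\{D(\nu\|\mathrm{unif}):\ \mathbb E_\nu E\ge\theta\},$$
$$\Theta_k(\theta)=\max\{\theta'\in[E_0,E_*]:\ \Lambda(\theta')\le k\Lambda(\theta)\}.$$
Thus $\Lambda(\theta)$ is the least information needed to reach performance $\theta$. It is strictly increasing, so $\Theta_1(\theta)=\theta$.

**Theorem 4.** *For every such measure, every $\theta\in[E_0,E_*)$, every $k\ge1$, and every $\varepsilon>0$, there are a number of features $T$ and a data set with label vector $\mathbf y$ such that:*

*(a) the data set is $\theta$-weak;*

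*(b) on every query, each most frequent ranking among the $T$ features has performance $E_*$;*

*(c) every $k$-score model has mean performance at most $\Theta_k(\theta)+\varepsilon$.*

For $k=1$, the best possible guarantee is therefore exactly $\theta$, which one feature already attains. By (b), this is so even when the weak rankings together determine an optimal answer to every query.

The theorem also gives a rate in $k$. Let $V$ be the variance of $E$ under a uniformly random ranking. Then
$$\Theta_k(E_0+\gamma)\le E_0+\gamma\sqrt{2k/V}\qquad\text{for }0<\gamma\le V/2.\tag{2}$$
For a fixed measure and label vector, raising an advantage $\gamma$ to a constant thus needs $\Omega(1/\gamma^2)$ separate scoring functions in the worst case.

### 4.3 Result for Winner Takes All

The Winner Takes All measure (WTA) is 1 if the top document is relevant and 0 otherwise. For one relevant and one irrelevant document, it is pairwise accuracy. Let $X$ be binomial with parameters $k$ and $\theta$, and put
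$$B_k(\theta)=\Pr(X>k/2)+\tfrac12\Pr(X=k/2).$$

**Theorem 5.** *Consider WTA on lists of $n\ge2$ documents, exactly one of which is relevant. Let $\theta\in[1/2,1)$ and $k\ge1$.*

*(a) On every $\theta$-weak data set, some $k$-score model has mean performance at least $B_k(\theta)$.*

*(b) For every $\varepsilon>0$, there is a $\theta$-weak data set on which every $k$-score model has mean performance at most $B_k(\theta)+\varepsilon$.*

Part (a) is the standard voting argument, and $B_k$ is the value familiar from boost-by-majority [10]. The new statement is (b). The value cannot be improved even when each of the $k$ voters is an arbitrary function of all the weak rankers.

By binomial tail estimates, for small $\gamma$ and $\eta$, going from accuracy $1/2+\gamma$ to $1-\eta$ takes on the order of $\gamma^{-2}\log(1/\eta)$ scoring functions in the worst case.

### 4.4 Discussions

Theorem 4 is consistent with the training bound of Xu and Li, which promises improvement only while the corrections $\delta$ are favorable. It shows that weak learnability does not ensure this. The obstacle remains under any choice of query weights, step sizes, or scoring function.

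The data sets reuse feature vectors across queries, but this is inessential. Add to all features of a query a common offset drawn uniformly from $[0,1)$. For each fixed offset, a model acts as another model on the original data. The upper bounds therefore still hold for the expected performance of measurable models. In a finite sample, however, all feature vectors are almost surely distinct, so a scoring function can fit the sample perfectly.

Some cases need only small feature values, as Condorcet's cycle shows. Take $N\ge3$ features and documents $v_0,\dots,v_{N-1}$ with $v_i^t=(i+t)\bmod N$. Let query $i$ prefer $v_{i+1}$ to $v_i$, with indices modulo $N$. Each query is ranked correctly by $N-1$ features, and no scoring function has accuracy above $1-1/N$.

The limits can be avoided by leaving the framework. The model can be given features normalized by rank within each query. Alternatively, the weak learner can be required to control score differences, as in RankBoost.

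## 5. CONCLUSION AND FUTURE WORK

We have classified the neutral randomized aggregation rules that are defined for all list lengths and satisfy independence of irrelevant alternatives. Under a worst-case calibration, these rules describe all scoring functions up to an arbitrarily small error. This gives a sharp information bound for independent weak rankers and a limit on boosting for every performance measure.

Two quantitative questions remain open. The proof of Theorem 2 uses compactness, and we do not know how many bits per feature it requires. Also, the bound of Theorem 4 is exact for $k=1$ but need not be exact for larger $k$. It would be useful to have the analogue of Theorem 5 for MAP and NDCG with general labels.

## APPENDIX

### A. Proof of Theorem 1

In a tier rule, the relative order of two documents depends only on their tickets and on the profile restricted to them. Exchangeability of the tickets then gives both neutrality and independence.

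For the converse, fix an ordinal rule. Choose a countable dense set $\Omega\subset\mathbb R^T$ in which no two points agree in any coordinate. Every finite tuple of distinct points has a profile, and every profile occurs.

By Kolmogorov's extension theorem, the rule defines random linear orders $\succ_1,\dots,\succ_k$ on $\Omega$. Their joint law on a finite tuple is the law that the rule assigns to its profile. For $a\ne b$, write
$$s(a,b)=\big(\operatorname{sign}(a^t-b^t)\big)_{t\le T}\in\{-1,+1\}^T.$$

**Step 1: Two tools.** The first is the standard double limit property of Hilbert space (see [16]). If $(\xi_i)$ and $(\zeta_j)$ are bounded sequences in $L^2$, then
$$\mathbb E\xi_i\zeta_j=\alpha\ \text{ for all } i<j\quad\text{and}\quad \mathbb E\xi_i\zeta_j=\beta\ \text{ for all } i>j\qquad\Longrightarrow\qquad\alpha=\beta.\tag{3}$$
To see this, pass to a common subsequence along which both sequences converge weakly, to $\xi$ and $\zeta$. Both iterated limits equal $\mathbb E\xi\zeta$.

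The second tool is *interleaving*. Let $F\subset\Omega$ be finite, and let $a,b\in\Omega\setminus F$ be adjacent in coordinate $t$ among the points of $F\cup\{a,b\}$. Then there are sequences $(a_i)$ and $(b_j)$ in $\Omega$ such that:

- for $i<j$, the tuple $(a_i,b_j,F)$ has the profile of $(a,b,F)$;
- for $i>j$, it has that profile with $a$ and $b$ exchanged in feature $t$.

Indeed, choose their $t$th coordinates strictly between $a^t$ and $b^t$, in the order $a_1,b_1,a_2,b_2,\dots$ from $a^t$ toward $b^t$. Choose the other coordinates close enough to those of $a$ and $b$, respectively, that no other comparison changes. Density of $\Omega$ permits these choices.

**Step 2: Limiting frequencies.** Fix one output order $\succ$, a point $a$, and a sign vector $\tau$. Let
$$O=\{c\in\Omega\setminus\{a\}:s(a,c)=\tau\},\qquad \xi_c=\mathbf 1[a\succ c]\quad(c\in O).$$
The mean $p=\mathbb E\xi_c$ does not depend on $c$. For distinct $c,c'\in O$, the value $\mathbb E\xi_c\xi_{c'}$ depends only on $s(c,c')$.

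The point $a$ does not lie between $c$ and $c'$ in any coordinate. Interleaving with $F=\{a\}$, together with (3), shows that flipping one coordinate of $s(c,c')$ leaves this value unchanged. It is therefore a constant $p'\in[0,p]$.

For finitely supported weights with $\sum_c w_c=0$, it follows that
$$\mathbb E\Big(\sum_c w_c\xi_c\Big)^2=(p-p')\sum_c w_c^2.$$
Let $\bar\xi_B$ be the average of $\xi_c$ over a nonempty finite set $B\subset O$. Then
$$\|\bar\xi_B-\bar\xi_{B'}\|_2^2\le \frac1{|B|}+\frac1{|B'|}.$$
So the averages converge in $L^2$ as $|B|\to\infty$ to a random variable $U_a(\tau)\in[0,1]$, and
$$\|\bar\xi_B-U_a(\tau)\|_2\le|B|^{-1/2}\quad\text{for every such }B.\tag{4}$$
Thus $U_a$ is a random function on $\{-1,+1\}^T$. Let $\mathbf U_a$ be the $k$-tuple of these functions, one for each output.

**Step 3: The family $(\mathbf U_a)_{a\in\Omega}$ is exchangeable.** Suppose two tuples have the same profile. By density, any finite extension of the first can be matched, one point at a time, by an extension of the second with the same profile. By (4), the law of $(\mathbf U_{a_1},\dots,\mathbf U_{a_n})$ therefore depends only on the profile of $(a_1,\dots,a_n)$.

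Now consider two profiles that differ by exchanging adjacent documents $a,b$ in one feature. Let $F$ be the remaining documents, and interleave. For bounded continuous functions $g,g'$, apply (3) to
$$\xi_i=g(\mathbf U_{a_i}),\qquad \zeta_j=g'\big(\mathbf U_{b_j},(\mathbf U_c)_{c\in F}\big).$$
Expectations of such products determine the joint law, so the two profiles give the same law.

Any two profiles on $n$ documents are connected by adjacent exchanges. Hence the law of $(\mathbf U_{a_1},\dots,\mathbf U_{a_n})$ is the same for all tuples of distinct points.

**Step 4: Levels.** Fix one output again. If $a\succ b$, then $\mathbf 1[a\succ c]\ge\mathbf 1[b\succ c]$ for every other point $c$. Average over larger and larger sets of points $c$ with $s(a,c)=\tau$ and $s(b,c)=\tau'$. By (4), almost surely,
$$a\succ b\quad\Longrightarrow\quad U_a(\tau)\ge U_b(\tau'),\tag{5}$$
provided there are infinitely many such points.

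Put $s=s(a,b)$. By density, there are infinitely many such points whenever each coordinate $t$ satisfies either $\tau_t=\tau'_t$ or $(\tau_t,\tau'_t)=(s_t,-s_t)$.

Taking $\tau=\tau'$ shows that $a\succ b$ implies $U_a\ge U_b$ pointwise. Define the level of $a$ to be $u_a=\sum_\tau U_a(\tau)$. Since $\succ$ is a linear order, almost surely
$$u_a>u_b\ \Longrightarrow\ a\succ b,\qquad\qquad u_a=u_b\ \Longrightarrow\ U_a=U_b.\tag{6}$$

Call a function on $\{-1,+1\}^T$ *$s$-monotone* if, for every $t$, changing $\tau_t$ from $-s_t$ to $s_t$ never decreases it. Taking $\tau,\tau'$ that differ in one coordinate in (5) gives, almost surely,
$$a\succ b\ \text{ and }\ U_a=U_b\quad\Longrightarrow\quad U_a\text{ is }s(a,b)\text{-monotone}.\tag{7}$$

**Step 5: A shared function is not constant.** Let $\eta$ be the probability that $U_a=U_b$ and this common function is constant. By Step 3, $\eta$ is the same for all pairs of distinct points.

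Take a set $A$ of $M$ points. For $a\in A$, let $R_a$ be the number of points of $A$ below $a$ in $\succ$. Partition $A\setminus\{a\}$ into sets $B_\tau$ according to $s(a,\cdot)$. By (4) and the Cauchy–Schwarz inequality,
$$R_a=\sum_\tau|B_\tau|\,U_a(\tau)+\Delta_a,\qquad \|\Delta_a\|_2\le\sum_\tau|B_\tau|^{1/2}\le(2^TM)^{1/2}.$$
If $U_a$ and $U_b$ are the same constant, the main terms for $a$ and $b$ agree. Then $|R_a-R_b|\le|\Delta_a|+|\Delta_b|$.

The values $R_a$ are a permutation of $0,\dots,M-1$. Hence at most a fraction $2M^{2/3}/(M-1)$ of the pairs have $|R_a-R_b|\le M^{2/3}$. Averaging over pairs and applying Markov's inequality to $(|\Delta_a|+|\Delta_b|)^2$ gives
$$\eta\le\frac{2M^{2/3}}{M-1}+\frac{4\cdot2^TM}{M^{4/3}}.$$
Letting $M\to\infty$ shows that $\eta=0$.

**Step 6: A shared function depends on exactly one feature.** Fix a sign vector $s$, and consider the statement:

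> If $U_a=U_b$, then $U_a$ is $s$-monotone or $(-s)$-monotone.

By (7), it holds almost surely when $s(a,b)=s$. The statement involves only $(U_a,U_b)$, whose law is the same for all pairs. So it holds almost surely for every pair and every $s$ simultaneously.

Suppose $U_a=U_b=U$. Then $U$ is $s^\circ$-monotone for some $s^\circ$. Suppose that $U$ depends on two coordinates $t\neq t'$, and choose $s$ with $s_t=s^\circ_t$ and $s_{t'}=-s^\circ_{t'}$. A function that is monotone in both directions of a coordinate does not depend on that coordinate. So $U$ is not $s$-monotone, because of $t'$, and it is not $(-s)$-monotone, because of $t$. This is a contradiction.

By Step 5, $U$ therefore depends on exactly one coordinate $t$. Let $e$ be the value of $\tau_t$ at which $U$ is larger. By (7), $a\succ b$ implies $s(a,b)_t=e$, and $b\succ a$ implies $s(a,b)_t=-e$. Hence, when $U_a=U_b$,
$$a\succ b\quad\Longleftrightarrow\quad e\,a^t>e\,b^t.\tag{8}$$

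**Step 7: Tickets.** For each output, give $a$ the ticket $(u_a,t,e)$ if $U_a$ depends on exactly one coordinate, with $t$ and $e$ as above. Otherwise give it $(u_a,1,+1)$.

The tickets of $a$ are a fixed measurable function of $\mathbf U_a$, so they are exchangeable by Step 3. By (6), equal levels imply equal tickets. By (6) and (8), the orders on every finite tuple are almost surely those produced by Figure 1. The law of the tickets of a tuple does not depend on its profile. The given rule is therefore this tier rule. ∎

### B. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** We first show, by induction on $M$, that for every $\delta\in(0,1)$ there is a finitely supported increasing sequence whose $M$ one-term deletions have laws pairwise within $\delta$. The case $M=1$ is trivial.

For $M\ge2$, let $W(1)<\dots<W(M-1)$ have this property with error $\delta/3$. Choose an integer $C\ge3/\delta$. Given $W$, draw independent gaps $g_i$ uniformly from $\{1,\dots,C^{W(i)}\}$. Let $L$ be $C$ times the largest possible gap. Draw $Z(1)$ independently and uniformly from $\{1,\dots,L\}$, and put $Z(i+1)=Z(i)+g_i$.

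Encode an increasing sequence by its first term and its gaps. Let $H_i$ be the tuple $(Z(1),g_1,\dots,g_{M-1})$ with $g_i$ omitted. Each $H_i$ is produced by the same random procedure from $W$ with its $i$th term deleted. So the laws of the $H_i$ are pairwise within $\delta/3$. Moreover:

- deleting $Z(M)$ gives $H_{M-1}$;
- deleting $Z(1)$ gives $H_1$ with its first term increased by $g_1$;
- deleting $Z(i+1)$, for $1\le i\le M-2$, gives $H_i$ with $g_{i+1}$ increased by $g_i$.

In the last two cases, conditionally on all other variables, a uniform variable is shifted by at most $1/C$ of its range. This changes the law by at most $\delta/3$. The triangle inequality completes the induction.

Now suppose that an index set contains $h+1$ but not $h$, and replace $h+1$ by $h$. The two subsequences occupy the same positions in the deletions of $Z(h)$ and of $Z(h+1)$, so their laws are within $\delta$. Any two index sets of equal size are connected by at most $M^2$ such moves and their inverses. Take $\delta=1/(2M^3)$. ∎

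**Proof of Theorem 2.** For $M\ge n$, give each feature an independent copy of the sequence in Lemma 1. For a profile on $j\le M$ documents, use the first $j$ terms as the calibration. Any $\mathbf f$ then defines output laws $K^M_j(\cdot\mid\boldsymbol\pi)$ for all $j\le M$, and these are neutral.

Consider a subset of $i$ of the $j$ documents. In each feature, these documents receive a subsequence of length $i$, assigned according to the restricted profile. By Lemma 1, the restriction of $K^M_j(\cdot\mid\boldsymbol\pi)$ to the subset is within $T/M$ of the law that $K^M_i$ assigns to the restricted profile.

Suppose that no $M$ yields the required calibration. For each $M\ge n$, choose $\mathbf f$ so that, for every tier rule, $K^M_n$ differs from it by more than $\varepsilon$ on some profile. For each $j$, the arrays $K^M_j$ lie in a compact finite-dimensional set. A diagonal subsequence therefore converges for all $j$.

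The limit is neutral, and it satisfies independence because $T/M\to0$. By Theorem 1 it is a tier rule. This contradicts the choice of the $K^M_n$.

For the converse, let $\mathcal X$ be the finite set of feature vectors that can occur. Assign the first $|\mathcal X|$ terms of the ticket sequence to its points. For each output $l$, choose $f_l$ to order $\mathcal X$ lexicographically by $(u,e\,x^t)$, where $(u,t,e)$ is the $l$th ticket of $x$. The documents of a query are distinct points that share no coordinate value. By exchangeability, these random scoring functions reproduce the tier rule on every query. ∎

### C. Proof of Theorem 3

For a law $\mu$ on rankings and a set $S$ of documents, let $\mu|_S$ be the law of the induced ranking of $S$. We first show that, for a uniformly random set $S$ of size $r$,
$$\mathbb E_S\,D(\mu|_S\,\|\,\mathrm{unif})\le\frac rn\,D(\mu\|\mathrm{unif}).\tag{9}$$

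Draw $\pi\sim\mu$. Then draw $Y$ uniformly from the part of $[0,1]^n$ whose coordinates have ranking $\pi$. The density of $Y$ on this part is $n!\,\mu(\pi)$, so its differential entropy is $h(Y)=-D(\mu\|\mathrm{unif})$. Data processing gives $D(\mu|_S\|\mathrm{unif})\le-h(Y_S)$.

Han's inequality [7, Section 17.6] states that $\mathbb E_S\,h(Y_S)\ge(r/n)\,h(Y)$ for a uniformly random set $S$ of size $r$. All these entropies are finite, and (9) follows.

Now fix a tier rule. Let $S_t$ be the set of documents holding at least one ticket that names feature $t$. Given the tickets, the outputs are a function of the restrictions of $\pi_t$ to $S_t$, for $t=1,\dots,T$. The tickets have the same law under $P$ and $Q$. Data processing, the chain rule, and independence of the weak rankings give
$$J(K)\le\sum_{t=1}^T\mathbb E\,D(\mu_t|_{S_t}\,\|\,\mathrm{unif}).$$

By exchangeability, $S_t$ is uniform given its size. So (9) yields
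$$J(K)\le\sum_t w_tI_t,\qquad w_t=\frac{\mathbb E|S_t|}{n}\in[0,1].$$
Each document holds $k$ tickets, so $\sum_t w_t\le k$. The right side is therefore at most $I_1+\dots+I_k$.

Finally, $P\le(n!)^TQ$ pointwise, so $KP\le(n!)^TKQ$ for every $K$. The function $p\ln(p/q)$, with value 0 at $p=0$, is uniformly continuous on the compact set
$$\{(p,q)\in[0,1]^2:\ p\le(n!)^Tq\}.$$
Hence $J$ is uniformly continuous in $K$, with a modulus that depends only on $n,T,k$. The second claim follows from Theorem 2 with a sufficiently small error. ∎

### D. Proofs of Theorem 4 and Inequality (2)

The function $\Lambda$ is finite and convex, and it is lower semicontinuous by compactness. It is therefore continuous on $[E_0,E_*]$. It vanishes only at $E_0$, so convexity makes it strictly increasing. Thus
$$\Theta_k(\theta)=\Lambda^{-1}\big(\min\{k\Lambda(\theta),\Lambda(E_*)\}\big)$$
is continuous as well.

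We may assume $\varepsilon<1$. Choose $\theta_1\in(\theta,E_*)$ with $\Theta_k(\theta_1)\le\Theta_k(\theta)+\varepsilon/3$. Choose $\beta>0$ so that the law $\mu(\pi)\propto e^{\beta E(\pi)}$ has mean performance $\theta_1$. For every law $\nu$,
$$D(\nu\|\mathrm{unif})=D(\nu\|\mu)+D(\mu\|\mathrm{unif})+\beta(\mathbb E_\nu E-\theta_1).$$
Hence $D(\mu\|\mathrm{unif})=\Lambda(\theta_1)$.

Draw $\pi_1,\dots,\pi_T$ independently from $\mu$. Call the profile *good* if $\frac1T\sum_tE(\pi_t)\ge\theta$ and each of its most frequent rankings maximizes $E$. The most probable rankings under $\mu$ are exactly the maximizers of $E$. By the law of large numbers, we can fix $T\ge k$ so that the profile is good with probability at least $1-\varepsilon/6$.

Take $Z$ from Theorem 2 with error $\varepsilon/6$. Form the data set by drawing a profile conditioned on being good, drawing $Z$ independently, and applying (1). Every query has label vector $\mathbf y$.

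On each query, the average performance of the features is at least $\theta$. The same is then true under every re-weighting, so some feature attains $\theta$. This proves (a). Part (b) holds by construction.

For (c), fix a $k$-score model. Since $E\in[-1,1]$, removing the conditioning changes its mean performance by at most $\varepsilon/3$. Replacing its scoring functions by the tier rule of Theorem 2 changes the mean by at most another $\varepsilon/3$.

Let $\nu$ be the law of the final ranking after these two changes. If the profile were drawn from $Q$ instead, the final ranking would be uniform, because both the tier rule and the fusion rule are neutral. By data processing and Theorem 3,
$$D(\nu\|\mathrm{unif})\le k\Lambda(\theta_1).$$
Hence $\mathbb E_\nu E\le\Theta_k(\theta_1)\le\Theta_k(\theta)+\varepsilon/3$, which proves (c). ∎

For (2), consider the law with density $1+\gamma(E-E_0)/V$ relative to $\mathrm{unif}$. This density is nonnegative when $\gamma\le V/2$. The law has mean performance $E_0+\gamma$ and $\chi^2$-divergence $\gamma^2/V$ from $\mathrm{unif}$. Relative entropy is at most $\chi^2$-divergence, so $\Lambda(E_0+\gamma)\le\gamma^2/V$. Pinsker's inequality gives $\Lambda(\theta')\ge(\theta'-E_0)^2/2$. Together these imply (2). ∎

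### E. Proof of Theorem 5

**(a)** By the minimax theorem, there is a distribution over features such that, on every query, a random feature puts the relevant document first with probability at least $\theta$. Draw $k$ features independently from this distribution and use them as the scoring functions.

Let the fusion rule put first a document with the most first-place votes, breaking ties uniformly, and order the other documents at random. The relevant document wins if it has more than $k/2$ votes. It wins with probability at least $1/2$ if it has exactly $k/2$ votes. Since $B_k$ is nondecreasing, the expected performance on each query is at least $B_k(\theta)$. Some choice of $k$ features therefore has mean performance at least $B_k(\theta)$.

**(b)** Choose $\theta_1\in(\theta,1)$ with $B_k(\theta_1)\le B_k(\theta)+\varepsilon/3$. Let document 1 be relevant. Let $\mu$ give probability $\theta_1$ to the order $1,2,3,\dots,n$, and probability $1-\theta_1$ to the order $2,1,3,\dots,n$.

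Build the data set from this $\mu$ as in Appendix D. It is $\theta$-weak. As there, it suffices to bound the performance of a tier rule followed by a neutral fusion rule, under the unconditioned law $\mu^{\otimes T}$. We show that this performance is at most $B_k(\theta_1)$.

By neutrality, the performance is unchanged if we exchange the names of documents 1 and 2 with probability $1/2$. The relevant document $r$ is then uniform on $\{1,2\}$. Given $r$, each feature independently votes for $r$ with probability $\theta_1$. All other comparisons made by the features are fixed.

Condition on the tickets, which are independent of $r$ and of the votes. An output depends on the votes only if documents 1 and 2 lie in the same tier of that output. In that case it depends on a single vote. So the final top document is a randomized guess of $r$ based on a fixed set of at most $k$ votes.

Enlarge this set to exactly $k$ votes. Since $\theta_1>1/2$, the value of $r$ with the larger posterior probability is the one with more votes. No guess therefore succeeds with probability greater than $B_k(\theta_1)$. ∎
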